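\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfU}{\boldsymbol{U}}
\newcommand{\bfV}{\boldsymbol{V}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Short Proof of the Markov-Type Bound\\ for Binary Codes of Given VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Weinberger and Shayevitz bounded the asymptotic rate of binary codes whose VC-dimension is at most $dn$ and whose minimum distance is at least $\delta n$, where $n$ is the length and $d,\delta\in[0,\frac12]$. We give a short, self-contained proof of their Markov-type lower bound and of their spectral formula for it. Cyclic symmetry and the chain rule for entropy replace the enumeration of Markov types, and one distribution on four bits replaces convex duality. The same entropy argument gives their constant-weight bound.
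\end{abstract}

\section{Introduction}\label{sec:intro}

A binary code $\cC\subseteq\{0,1\}^n$ has \emph{rate} $\frac1n\log|\cC|$, with logarithms taken to base $2$. Its \emph{minimum distance} is the least Hamming distance $\dist(\bfu,\bfv)$ between distinct codewords (infinite if there is only one codeword). For $I\subseteq[n]=\{1,\dots,n\}$, let $\cC|_I$ be the set of restrictions of codewords to $I$. The set $I$ is \emph{shattered} if $\cC|_I=\{0,1\}^I$, and the largest size of a shattered set is the \emph{VC-dimension} of $\cC$.

Hu, Weinberger and Shayevitz~\cite{HWS} asked how large a code can be if its minimum distance is large and its VC-dimension is small. For $d,\delta\in[0,\frac12]$, let $C(d,\delta)$ be the supremum of those $R$ for which codes of rate at least $R$, VC-dimension at most $dn$ and minimum distance at least $\delta n$ exist for infinitely many $n$. They proved two upper and two lower bounds on $C(d,\delta)$. Three of these follow quickly from classical results. The fourth is the Markov-type bound $C(d,\delta)\ge R_{MA}(d,\delta)$, which comes with a spectral formula for $R_{MA}$~\cite[Theorems 3 and 4]{HWS}. It accounts for most of the technical work in their paper, and we regard it as the main theorem.

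Their proof follows Marcus and Roth~\cite{MR}. Pairs of words are encoded as cycles in the square of a labeled graph, and four results are quoted: a generalized Gilbert--Varshamov (GV) bound~\cite{KK}, the asymptotic enumeration of cycles by Markov type, a convex duality theorem for Markov chains, and the log-convexity of a spectral radius. We know of no later proof of this theorem. Recent work on GV bounds for constrained systems uses related tools, namely strong duality in~\cite{GK}, and a large deviation principle and exact counts of Markov types in~\cite{MJKL}.

Our proof needs none of the four quoted results. We write the words on a circle, so that a uniformly random pair of nearby words is a stationary process. The chain rule bounds the logarithm of the number of such pairs in terms of the conditional entropy of one position given the previous one. The law of these two positions satisfies the constraints in the definition of $R_{MA}$, up to rounding, so nothing remains to be counted. This is a cyclic form of the familiar entropy bound for a Hamming ball; see Massey~\cite{Massey} and, for convex sets of types, Csisz\'ar~\cite{Csiszar}. The sets in which the codes are found, and the estimates of their VC-dimension, are those of~\cite{HWS}, apart from the passage to a circle.

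Section~\ref{sec:upper} recalls the two upper bounds, with short proofs for which we claim no novelty. Section~\ref{sec:lower} can be read independently and contains the new argument. There one lemma gives both lower bounds, and Theorems~\ref{thm:markov} and~\ref{thm:formula} are Theorems 3 and 4 of~\cite{HWS}. Throughout, $d,\delta\in[0,\frac12]$, $h$ is the binary entropy function, $\langle a\rangle=\min(a,\frac12)$, and $0/0=0$.

\section{Upper Bounds}\label{sec:upper}

Three classical facts are used, in this section only. If a code $T\subseteq\{0,1\}^m$ has VC-dimension at most $D$, then $|T|\le 2^{mh(\langle D/m\rangle)}$ by the Sauer--Shelah lemma~\cite{Sauer,Shelah}, and at most $D|T|$ unordered pairs of its words are at distance one~\cite{HLW}. For fixed $\delta$, a code of length $m$ and minimum distance at least $\delta m$ has rate at most $R_{LP}(\delta)+o(1)$~\cite{MRRW}, where
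\[
R_{LP}(\delta)=\min_{0\le u\le1-2\delta}\{1+g(u^2)-g(u^2+2\delta u+2\delta)\},\quad
g(x)=h\Big(\frac{1-\sqrt{1-x}}2\Big).
\]

\begin{theorem}[{\cite[Lemma 3 and Theorem 1]{HWS}}]\label{thm:upper}
\begin{align}
C(d,\delta)&\le\frac{2d}{\delta+2d}\,h\Big(\Big\langle\frac{\delta+2d}2\Big\rangle\Big),\label{eq:haussler}\\
C(d,\delta)&\le s\,h\Big(\Big\langle\frac ds\Big\rangle\Big)+(1-s)R_{LP}\Big(\frac\delta{1-s}\Big)\qquad(0\le s\le1-2\delta).\label{eq:short}
\end{align}
\end{theorem}

Inequality~\eqref{eq:haussler} is an asymptotic form of Haussler's packing bound~\cite{Haussler}, and we adapt the prediction argument of Kupavskii and Zhivotovskiy~\cite{KZ}. The proof of~\eqref{eq:short} is that of~\cite{HWS}.

\begin{proof}
Let $\cC$ have VC-dimension at most $dn$ and minimum distance at least $\delta n$. A set $I$ of $m=\lceil sn\rceil$ coordinates splits $\cC$ into at most $2^{nsh(\langle d/s\rangle)+o(n)}$ classes of words that agree on $I$. Outside $I$, each class is a code of length $n-m$ and minimum distance at least $\delta n$. This gives~\eqref{eq:short}.

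For~\eqref{eq:haussler} we may assume $d,\delta>0$, as otherwise the Sauer--Shelah lemma suffices. Take $\frac{2d}{\delta+2d}<s<1$, so that $\theta=\frac{2d(1-s)}{s\delta}<1$. Let $c_I(\bfu)$ be a coordinatewise majority of the class of $\bfu$, fixed once for each class. Given a set $J$ of $m+1$ coordinates, weight each word of $\cC|_J$ by the number of codewords that restrict to it. The number of pairs $(\bfu,i)\in\cC\times J$ with $u_i\ne c_{J\setminus\{i\}}(\bfu)_i$ is the sum, over the pairs at distance one in $\cC|_J$, of the smaller weight. Applying the bound of~\cite{HLW} to the words of weight at least $j$, for $j=1,2,\dots$, shows that this sum is at most $dn|\cC|$. Summing over $J$, we find an $I$ for which the average of $\dist(\bfu,c_I(\bfu))$ over $\cC$ is at most $\frac{n-m}{m+1}dn\le\theta\delta n/2$. So at least $(1-\theta)|\cC|$ codewords satisfy $\dist(\bfu,c_I(\bfu))<\delta n/2$, and no two of them share a class. Hence $C(d,\delta)\le sh(\langle d/s\rangle)$, and we let $s$ decrease to $\frac{2d}{\delta+2d}$.
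\end{proof}

\section{Lower Bounds}\label{sec:lower}

From now on $n\ge2$ and coordinates are read modulo $n$. Let $S\subseteq\{0,1\}^n$ be nonempty and closed under cyclic shifts. Choose $(\bfU,\bfV)$ uniformly from
\[
B=\{(\bfu,\bfv)\in S\times S:\dist(\bfu,\bfv)\le\delta n\},
\]
and put $Z_i=(U_i,V_i)$. Shifting both words permutes $B$, so the law of $(Z_i,Z_{i+1})$ does not depend on $i$. The probability of an event concerning $(Z_1,Z_2)$ is therefore the expected fraction of indices $i$ at which it holds for $(Z_i,Z_{i+1})$. In particular,
\begin{equation}\label{eq:close}
\Pr\{U_1\ne V_1\}=\tfrac1n\,\bfE\dist(\bfU,\bfV)\le\delta .
\end{equation}

\begin{lemma}\label{lem:main}
The set $S$ contains a code $\cC$ of minimum distance greater than $\delta n$ with
\[
\log|\cC|\ge2\log|S|-nH(Z_2|Z_1)-2 .
\]
\end{lemma}

\begin{proof}
Let $N(\bfu)$ be the number of words of $S$ within distance $\delta n$ of $\bfu$. Order $S$ uniformly at random, and keep each $\bfu\in S$ that comes first among these $N(\bfu)$ words. Any two kept words are at distance greater than $\delta n$. By Cauchy--Schwarz, the expected number of kept words is $\sum_{\bfu\in S}1/N(\bfu)\ge|S|^2/|B|$. By the chain rule, and because conditioning does not increase entropy,
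\[
\log|B|=H(Z_1,\dots,Z_n)\le H(Z_1)+\sum_{i=1}^{n-1}H(Z_{i+1}|Z_i)\le2+nH(Z_2|Z_1).\qedhere
\]
\end{proof}

The estimate $|S|^2/|B|$ is due to Gu and Fuja~\cite{GF}, and Tolhuizen~\cite{Tolhuizen} noted that it follows from Tur\'an's theorem. The random ordering is the standard proof of that theorem in the Caro--Wei form~\cite{AS}.

\subsection{Constant Weight Codes}

Fixing the number of ones gives the first lower bound.

\begin{theorem}[{\cite[Theorem 2]{HWS}}]\label{thm:weight}
With $w=\langle d+\delta/2\rangle$,
\[
C(d,\delta)\ge h(w)-\max_{0\le x\le\delta/2}\Big[w\,h\Big(\frac xw\Big)+(1-w)h\Big(\frac x{1-w}\Big)\Big].
\]
For $w=\frac12$ the right-hand side is $1-h(\delta)$.
\end{theorem}

\begin{proof}
We may assume $w>0$. For large $n$, apply Lemma~\ref{lem:main} to the set of words of weight $k=\lfloor wn\rfloor-1$. If the resulting code shatters $D\ge1$ coordinates, two distinct codewords have $D-1$ ones in common. Then $\delta n<2(k-D+1)$, so $D\le dn$.

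Along a subsequence the law of $Z_1$ converges. In the limit each of its two bits has mean $w$, so the values $(1,0)$ and $(0,1)$ have the same probability $x$, and $x\le\delta/2$ by~\eqref{eq:close}. The entropy of the limit is $h(w)$ plus the expression in brackets. The bound follows, since $H(Z_2|Z_1)\le H(Z_2)=H(Z_1)$ and $\frac1n\log\binom nk\to h(w)$. For $w=\frac12$ the bracket equals $h(2x)$.
\end{proof}

\subsection{Markov Type}

Consider two random pairs of bits, $X=(U,V)$ and $Y=(U',V')$. Let $\cQ(p,\delta)$ be the compact set of joint laws under which $X$ and $Y$ have the same distribution and
\[
\Pr\{U\ne U'\}=\Pr\{V\ne V'\}=p,\qquad\Pr\{U\ne V\}\le\delta .
\]
Define
\[
\cG(p,\delta)=\max_{Q\in\cQ(p,\delta)}H_Q(Y|X),\qquad
R_{MA}(d,\delta)=\sup_{0\le p\le d}\{2h(p)-\cG(p,\delta)\}.
\]
This is the quantity defined in~\cite{HWS}, where such laws are called stationary Markov chains on the product graph.\footnote{There are two differences of form. In place of $h(p)$, the definition in~\cite{HWS} has the maximum of $H(U'|U)$ over identically distributed bits with $\Pr\{U\ne U'\}=p$. This equals $h(p)$, because $H(U'|U)\le H(U\oplus U')$, with equality when $U$ is uniform and independent of $U\oplus U'$. That definition also requires $\Pr\{U\ne V\}<\delta$. For $\delta>0$ the supremum is the same, since any law in $\cQ(p,\delta)$ can be mixed with an arbitrarily small amount of a law in $\cQ(p,0)$. For $\delta=0$ the strict constraint cannot be met, while our definition remains meaningful.}

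\begin{theorem}[{\cite[Theorem 3]{HWS}}]\label{thm:markov}
$C(d,\delta)\ge R_{MA}(d,\delta)$.
\end{theorem}

\begin{proof}
The term $p=0$ is zero, so fix $0<p\le d$. For large $n$, let $k$ be the largest even integer not exceeding $pn-1$. Let $S$ consist of the words $\bfu$ with exactly $k$ \emph{switches}, that is, indices $i$ modulo $n$ with $u_i\ne u_{i+1}$. This set is closed under cyclic shifts, and $|S|=2\binom nk=2^{nh(p)+o(n)}$. No word of $S$ reads $0101\cdots$ on $k+2$ coordinates, so every subset of $S$ has VC-dimension at most $k+1\le dn$.

Lemma~\ref{lem:main} gives a code in $S$ of minimum distance greater than $\delta n$ and rate at least $2h(p)-H(Z_2|Z_1)-o(1)$. Both $\bfU$ and $\bfV$ have $k$ switches, so $\Pr\{U_1\ne U_2\}=\Pr\{V_1\ne V_2\}=k/n$. Together with~\eqref{eq:close}, this shows that the law of $(Z_1,Z_2)$ lies in $\cQ(k/n,\delta)$. Along a subsequence these laws converge to a member of $\cQ(p,\delta)$, and along it $H(Z_2|Z_1)\le\cG(p,\delta)+o(1)$.
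\end{proof}

It remains to evaluate the bound. Write
\[
\sigma=\dist(X,Y),\qquad W=U\oplus V,\qquad W'=U'\oplus V' .
\]
For real $x,z$ put $a=2^{-x}$ and $b=2^{-z}$, and let $\lambda(x,z)$ be the spectral radius of the positive $4\times4$ matrix $A(X,Y)=a^{\sigma}b^{W'}$, which is denoted $A_{G\times G;\varphi'}(x,z)$ in~\cite{HWS}. On vectors that depend only on $W$, it acts as
\[
\begin{pmatrix}1+a^2&2ab\\2a&(1+a^2)b\end{pmatrix}.
\]
A positive eigenvector of a positive matrix belongs to the spectral radius. Hence $\lambda(x,z)$ is the larger eigenvalue of this $2\times2$ matrix, which is the radical expression given in~\cite{HWS}. The transition matrix $K$ in the next proof is the usual one from the theory of maxentropic chains~\cite{JH}.

\begin{theorem}[{\cite[Theorem 4]{HWS}}]\label{thm:formula}
\[
R_{MA}(d,\delta)=\sup_{0\le p\le d}\Big\{2h(p)-\inf_{x\in\RR,\ z\ge0}\{2px+\delta z+\log\lambda(x,z)\}\Big\}.
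\]
\end{theorem}

\begin{proof}
We show that the infimum is $\cG(p,\delta)$. Fix $x\in\RR$ and $z\ge0$, and let $\phi$ be a positive eigenvector of $A$. Then $K(Y|X)=A(X,Y)\phi(Y)/(\lambda\phi(X))$ is a transition matrix. Every $Q\in\cQ(p,\delta)$ has $\bfE\log\phi(X)=\bfE\log\phi(Y)$, so the nonnegativity of relative entropy gives
\begin{equation}\label{eq:gibbs}
H_Q(Y|X)\le-\bfE\log K(Y|X)=2px+z\,\bfE W'+\log\lambda\le2px+\delta z+\log\lambda .
\end{equation}

For $p,\delta>0$ we now find $Q$, $x$ and $z$ that give equality. For $a,t>0$, the sixteen weights $a^\sigma t^{W+W'}$ have sum $2[(1+a^2)(1+t^2)+4at]$. The function
\begin{equation}\label{eq:Phi}
\Phi(a,t)=\frac{(1+a^2)(1+t^2)+4at}{a^{2p}\,t^{2\delta}}
\end{equation}
exceeds $(a^{-2p}+a^{2-2p})(t^{-2\delta}+t^{2-2\delta})$, so it attains a minimum on $(0,\infty)^2$. Let $(a,t)$ be a minimizer, and let
\[
Q(X,Y)\propto a^\sigma t^{W+W'}.
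\]
The vanishing of the two partial derivatives of $\Phi$ says that $\bfE\sigma=2p$ and $\bfE(W+W')=2\delta$. The law $Q$ is invariant under exchanging $X$ with $Y$, and under exchanging $(U,U')$ with $(V,V')$. Thus $Q\in\cQ(p,\delta)$ and $\bfE W'=\delta$.

We have $Q(Y|X)=a^\sigma t^{W'}/r_W$, where
\[
r_0=1+a^2+2at,\qquad r_1=2a+(1+a^2)t .
\]
Put $b=tr_0/r_1$ and $\phi(X)=(r_1/r_0)^W$. Then $A(X,Y)\phi(Y)=a^\sigma t^{W'}$, and the sum of this over $Y$ is $r_W=r_0\phi(X)$. So $\phi$ is a positive eigenvector, $\lambda=r_0$, and $K(Y|X)=Q(Y|X)$. Equality therefore holds throughout~\eqref{eq:gibbs}. This choice has $z\ge0$: from $tr_1/r_0=\Pr\{W=1\}/\Pr\{W=0\}\le1$ we get $t\le1$, whence $tr_0-r_1=2a(t^2-1)\le0$ and $b\le1$.

In the two boundary cases equality is reached in the limit. If $p=0$, then $\cG=0$, and we take $z=0$ and $a\to0$, so that $\lambda=(1+a)^2\to1$. If $\delta=0<p$, then $\cG=h(p)$, and we take $a^2=p/(1-p)$ and $b\to0$, so that $\lambda\to1+a^2$ and $2px+\log\lambda\to h(p)$.
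\end{proof}

\begin{remark}
For $p,\delta\in(0,\frac12]$, the optimal law just constructed has $H(X,Y)=1+\log\min\Phi$ and $H(X)=1+h(\delta)$. Hence $\cG(p,\delta)=\log\min\Phi-h(\delta)$. The Markov-type bound can thus be written without eigenvalues: for $0<p\le d$, $\delta>0$ and all $a,t>0$,
\begin{equation}\label{eq:explicit}
C(d,\delta)\ge2h(p)+h(\delta)-\log\frac{(1+a^2)(1+t^2)+4at}{a^{2p}\,t^{2\delta}} .
\end{equation}
\end{remark}

\section{Examples}

\begin{example}
Let $p=d=\frac12$ and $\delta>0$. With $a=1$ and $t=\delta/(1-\delta)$ we get $\Phi=2(1+t)^2/t^{2\delta}=2^{1+2h(\delta)}$. Then~\eqref{eq:explicit} is the classical GV bound $1-h(\delta)$.
\end{example}

\begin{example}
Let $p=d=\frac1{16}$ and $\delta=0.1927$, so that $2h(p)+h(\delta)\approx1.38167$. With $a=0.0876$ and $t=0.427$ we get $\log\Phi\approx1.33560$. Then~\eqref{eq:explicit} gives $C(d,\delta)\ge0.046$, the value reported for this bound in~\cite[Remark 1]{HWS}.
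\end{example}

\section{Discussion}

The theory of Markov types determines the exponential growth rate of $|B|$ from both sides. A GV argument needs only an upper bound on $|B|$, and on a circle the chain rule supplies it. The one lower bound that is needed concerns $|S|$, which here is given by a binomial coefficient. This is why the general theory can be left out.

The bounds proved here are those of~\cite{HWS}, and the gap between the upper and lower bounds is unchanged. Lemma~\ref{lem:main} holds at every length $n\ge2$ and for every nonempty set closed under cyclic shifts, whether or not the set is described by a graph. It may therefore be useful for testing other families of small VC-dimension.

\end{document}
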